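# The Price of Concavity in Off-Policy Learning with Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave objectives such as the policy-weighted log-likelihood (PWLL) avoid the plateaus and local maxima of inverse propensity scoring (IPS). For unrestricted policies, they also select the same actions. We determine how much of this survives for the low-dimensional inner-product policies used with large catalogs.

We construct a problem with $K$ actions on which two-dimensional embeddings let IPS reach a value close to $1$. On the same problem, every concave objective with $\ell$-dimensional embeddings has value $\mathcal O((\ell/K)^{1/3})$, even with infinite data and learned action embeddings.

More generally, $T$ adaptive rounds of exact concave maximization achieve $\mathcal O((T\ell/K)^{1/3})$. This dependence on the total dimension is tight up to constants, and a single round of PWLL with random embeddings is optimal up to logarithms. The proof shows that maximizing a concave objective in dimension $\ell$ reveals about as much as $2\ell$ linear measurements of the rewards.

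## 1 Overview

### 1.1 Context and Scope

Aouali (2026, Chapter 7) argues that optimization is the main obstacle to off-policy learning in large action spaces. Gradient ascent on IPS can stall for order $K$ iterations, whereas PWLL is concave in the scores. Concavity appears to cost nothing there: acting greedily on the oracle policy of clipped PWLL gives the oracle policy of clipped IPS (Aouali and Sakhi, 2026).

These oracle policies are computed over the whole simplex, with one free score per action. Deployed policies instead score actions by inner products in a dimension $\ell\ll K$. This restriction is harmless for IPS, because two dimensions suffice to represent any deterministic policy. We ask whether PWLL, or any better concave objective, can keep its guarantee under the same restriction.

### 1.2 Contributions

**1)** We construct a single problem on which every sequence of concave maximizations of total dimension $D$ has value at most $65(D/K)^{1/3}$ (Theorem 1). The problem is fixed before the objectives and embeddings are chosen, so learning them does not help.

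**2)** We deduce that a plateau of length $\Omega(K/\ell)$ affects every first-order method. It persists when gradient steps are replaced by exact concave maximizations (Corollary 2).

**3)** We determine the best achievable fraction of the optimal value up to constants, including its dependence on reward sparsity (Theorem 2). For unrestricted rewards, one round of PWLL with random embeddings attains it up to logarithms (Theorem 3).

### 1.3 Related Work

*Optimization landscapes.* The plateau and local-maxima results of Aouali (2026) adapt those of Mei et al. (2020) and Chen et al. (2019). They concern objectives that are linear in the policy, and the plateau result assumes gradient ascent with bounded steps. They leave open whether another objective or optimizer avoids the difficulty at no cost.

*Dimension of convex surrogates.* A convex surrogate that always identifies the most likely of $K$ labels needs dimension $K-1$ (Ramaswamy and Agarwal, 2016). The proof uses the fact that the distributions sharing a minimizer contain an affine slice of small codimension. Finocchiaro et al. (2021) developed this idea, and Zhang (2026) recently applied the method to multi-label losses. Nueve et al. (2024) show that low-dimensional polytope embeddings with a square loss can predict labels of probability zero.

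These arguments choose the bad distribution after the surrogate. They do not bound the average performance of an embedding that is random or fitted to the problem. To our knowledge, no tight bound was known in that case, even for one round.

*Adaptive linear measurements.* Arias-Castro et al. (2013) show that adaptivity helps little in locating a spike in noise from linear measurements. Our instance is of this type, and for gradient methods alone Corollary 2 is in the spirit of their result. The new step is to handle exact concave maximization. Feldman et al. (2017) simulate approximate convex optimization by linear queries, but the cost depends on the accuracy and need not be linear in the dimension.

*Borrowed tools.* Our change of variables comes from objective perturbation (Chaudhuri et al., 2011), and we expand its Jacobian as in volume sampling (Deshpande et al., 2006). The constructions use quantile losses (Koenker and Bassett, 1978), signed hashing (Charikar et al., 2002), adaptive elimination (Even-Dar et al., 2006; Indyk et al., 2011) and random label embeddings (Hsu et al., 2009).

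## 2 Setting

Contexts are drawn from $\nu$, the logging policy is uniform on $[K]$, and rewards are Bernoulli. We write $r=r(x)\in(0,1)^K$ for the vector of mean rewards in context $x$. A policy has value $V(\pi)=\mathbb E\langle r(X),\pi(\cdot\mid X)\rangle$, and the optimal value is $V_*=\mathbb E\|r(X)\|_\infty$. The letters $c$ and $C$ denote positive universal constants.

### 2.1 Inner-Product Policies

An inner-product policy has the form
$$\pi(a\mid x)\propto\exp\langle\theta(x),\beta_a\rangle,\qquad \theta(x),\beta_a\in\mathbb R^\ell .$$
Following Aouali (2026), we study *oracle policies*, which maximize the expectation of the training objective. The context embedding $\theta(\cdot)$ may be any measurable map.

The expectation of IPS is $V(\pi)$, and its supremum over this class equals $V_*$ as soon as $\ell\ge2$. Indeed, take distinct unit vectors $\beta_a$, let $a_*(x)$ be the best action, set $\theta(x)=\gamma\beta_{a_*(x)}$, and let $\gamma\to\infty$.

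### 2.2 Concave Schemes

A *concave objective of dimension $\ell$* is a family $u=(u_{a,y})_{a\in[K],\,y\in\{0,1\}}$ of concave functions from $\mathbb R^\ell$ to $\mathbb R$. Training maximizes $\frac1n\sum_i u_{A_i,R_i}(\theta(X_i))$. The oracle embedding of a context therefore maximizes
$$U(\theta;r)=\frac1K\sum_{a=1}^K\big[r_a\,u_{a,1}(\theta)+(1-r_a)\,u_{a,0}(\theta)\big].\tag{1}$$
We require a maximizer to exist for every $r\in(0,1)^K$, and we take the one of minimal norm. No smoothness or boundedness is assumed.

**Definition 1.** A *concave scheme* runs $T$ rounds of fixed dimensions $\ell_1,\dots,\ell_T$. In round $t$, it chooses a concave objective $u^t$ as a measurable function of $(\theta_1,\dots,\theta_{t-1})$ and receives the maximizer $\theta_t$ of (1). It then outputs a distribution $\pi$ on $[K]$, which may be any measurable function of $(\theta_1,\dots,\theta_T)$. It has *budget* $D$ if $\sum_t\ell_t\le D$. A scheme may use a random seed independent of the context, and its value is then averaged over the seed.

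The definition covers the following methods.

**PWLL.** Take $u_{a,y}(\theta)=g(y,1/K)\log\pi_\theta(a)-\frac\lambda2\|\theta\|^2$, with a weighting function $g\geq0$ and $\lambda\ge0$. This is one round with $D=\ell$. The output may be the softmax policy or its greedy version. The same holds for direct methods that fit $\langle\theta,\beta_a\rangle$ by square or logistic loss.

**First-order methods.** An affine measurement $Mr+v$ is the maximizer of (1) for
$$u_{a,y}(\theta)=\langle KyMe_a+v,\theta\rangle-\tfrac12\|\theta\|^2 .\tag{2}$$
The expected gradients of IPS, clipped IPS, exponential smoothing and marginalized IPS are affine in $r$. Hence $T$ gradient evaluations in $\theta$ have budget $T\ell$, whatever the step sizes, momentum or preconditioning.

**Iterated PWLL.** Refitting $T$ times, with weights and action embeddings that depend on the earlier fits, also has budget $T\ell$.

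## 3 Analysis

### 3.1 Main Result

**Theorem 1 (Lower bound).** *Let $D\ge1$ and $(D/K)^{1/3}\le\varepsilon\le1/65$. There is a problem with*
$$V_*\ge1-15\varepsilon,\qquad \|r(x)\|_1\le \frac{86D}{\varepsilon^2}\,\|r(x)\|_\infty\ \text{ for all }x,$$
*on which every concave scheme of budget $D$ has value at most $65\varepsilon$.*

In this problem, each user has one favorite item with reward near $1$. The other rewards form a noisy background of size $\mathcal O(\varepsilon)$. The proof is in Appendix A.

### 3.2 Consequences for PWLL and IPS

**Corollary 1 (Learned embeddings).** *Let $2\le\ell\le K/65^3$. There is a problem on which the supremum of the expected IPS objective over inner-product policies of dimension $\ell$ is at least $3/4$, and the following holds. For every nonzero PWLL weighting and all action embeddings in $\mathbb R^\ell$, the oracle policy and its greedy version have value at most $65(\ell/K)^{1/3}$. In particular, this holds at every joint maximizer over action and context embeddings.*

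*Proof.* Apply Theorem 1 with $D=\ell$ and $\varepsilon=(\ell/K)^{1/3}$. For fixed action embeddings, an optimal $\theta(\cdot)$ maximizes (1) almost everywhere. The objective is strictly concave in the scores modulo constants, so all its maximizers give the same policy as the one of minimal norm. ∎

**Corollary 2 (Plateaus).** *Consider a single context and a linear softmax policy whose features are distinct unit vectors in $\mathbb R^\ell$. Suppose a method takes $T$ steps. Each step evaluates the gradient of an expected objective affine in $r$, or exactly maximizes a concave objective of dimension $\ell$. If $T\ell\le cK$, then for some $r$ its expected suboptimality is at least $0.9$.*

*Proof.* Take $\varepsilon=1/800$ in Theorem 1. The suboptimality averaged over contexts is at least $1-80\varepsilon=0.9$, so it is at least $0.9$ for some context. ∎

### 3.3 Matching Upper Bounds

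For $2\le s\le K$, define the best guaranteed fraction of the optimal value as
$$\rho(D,K,s)=\sup_{\text{schemes of budget }D}\ \ \inf_{r:\ \|r\|_1\le s\|r\|_\infty}\ \frac{\mathbb E\langle r,\pi\rangle}{\|r\|_\infty}.$$
The parameter $s$ is the effective number of relevant items per user. The case $s=K$ places no restriction on rewards.

**Theorem 2 (Exact order).** *For $C\log K\le D\le K$, up to universal constant factors,*
$$\rho(D,K,s)\asymp\min\Big\{1,\ \max\Big\{\Big(\frac DK\Big)^{1/3},\Big(\frac Ds\Big)^{1/2}\Big\}\Big\}.$$

The scheme attaining this rate uses several rounds. For $s=K$, one round loses only logarithms. It suffices to use local policy improvement (LPI), the PWLL objective with $g(y,\cdot)=y$ (Liang and Vlassis, 2022).

**Theorem 3 (One round of PWLL).** *Let $128\log(4K)\le\ell\le K$. There are a regularization level $\lambda$ and a distribution over action embeddings in $\mathbb R^\ell$ such that, on every problem, the greedy LPI oracle policy $\pi$ with uniform tie-breaking satisfies*
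$$\mathbb E\,V(\pi)\ \ge\ \frac{c}{(\log K)^{4/3}}\Big(\frac{\ell}{K}\Big)^{1/3}V_* .$$

Both proofs are in Appendix B.

## 4 Discussion

### 4.1 Interpretation

With free scores, so that $\ell=K$, PWLL removes the IPS plateau in one round. Corollary 2 shows that the dimension pays for this speed. To guarantee a fixed fraction of $V_*$ for unrestricted rewards, the number of rounds times the dimension must be of order $K$. By Theorem 3, a new concave objective can improve on the best one-round PWLL guarantee by at most logarithmic factors.

Theorem 2 also identifies when low-dimensional concave training suffices: a budget of order $s+\log K$ secures a constant fraction of $V_*$. Our results do not conflict with the experiments of Aouali (2026), whose logging policy is supported by default on only 100 actions per context.

### 4.2 Technical Challenges and Sketch of Proof

The first-order condition of (1) imposes $\ell$ affine equations on $r$. Unlike linear measurements, these equations are selected by their own solution. Conditioning on the maximizer therefore multiplies the density of $r$ by a Hessian determinant, which could itself reveal the favorite item.

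Concavity makes this determinant a nonnegative combination of monomials, each involving at most $\ell$ rewards. We sample one monomial and freeze its rewards. The determinant then disappears from the conditional density, at the cost of doubling the codimension (Lemma 1).

A shift of the favorite's reward can now be almost cancelled by moving within the remaining slice (Lemma 2). Since rewards are bounded, the move is costly at coordinates near the edge of their support. A self-bounding argument shows that a scheme cannot concentrate on those coordinates (Lemma 3).

## 5 Conclusion

For inner-product policies, concavity costs a factor of order $(K/D)^{1/3}$ in value, where $D$ is the total dimension optimized. Learning the embeddings does not remove this cost, and PWLL is nearly optimal among concave objectives.

The results have three limits. First, they concern oracle policies of objectives that see a context only through its embeddings. A frozen encoder or external reward model that already identifies the best action is not covered. Second, they restrict a class of training methods and do not assert computational hardness. Third, the constants are not optimized, and Theorem 1 is informative only when $K/D>65^3$.

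# Supplementary Materials

## A Proof of Theorem 1

### A.1 The Instance

Let $\sigma=9\varepsilon$, and let $\omega=1.57\ldots$ be the first positive zero of the cosine. Note that $4\omega\sigma<1$.

Only $K'=\lceil D/\varepsilon^3\rceil\le K$ actions are active. The others have constant mean reward $\sigma/K$. Their contribution to (1) is a fixed concave function, which can be absorbed into the terms of the active actions. From now on, $K$ denotes $K'$, so that $D/K\le\varepsilon^3$.

Let $f$ be the density proportional to $\cos^4$ on $(-\omega,\omega)$ and zero elsewhere. It is twice continuously differentiable on $\mathbb R$. Parametrize the rewards by
$$r_b=\sigma(2\omega+\xi_b),\qquad b\in[K].$$
To draw a context, draw the $\xi_b$ independently from $f$, choose $a$ uniformly in $[K]$, and add $\Delta_*=1/\sigma-3\omega$ to $\xi_a$. The context is the resulting vector $r$.

The background rewards lie in $(\omega\sigma,3\omega\sigma)$. The reward $r_a$ lies in $(1-2\omega\sigma,1)\subset(1/2,1)$ and has mean $1-\omega\sigma\ge1-15\varepsilon$. Including the inactive actions, $\|r\|_1\le3\omega\sigma K+2\le43D/\varepsilon^2$. This proves the two stated properties of the problem.

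### A.2 Decomposition into Affine Slices

We first treat *regular* schemes. Such a scheme has no seed, and all its functions $u^t_{a,y}$ are twice continuously differentiable and strongly concave. Its round $t$ returns the maximizer of
$$U^t(\theta;r)+\eta_t\langle z_t,\theta\rangle,$$
where $\eta_t>0$ and $z=(z_1,\dots,z_T)$ has independent coordinates of density $f$, independent of $r$. Adding a dummy round if needed, we assume $z\in\mathbb R^D$. Section A.5 removes regularity.

Put $N=K+D$, $\zeta=(\xi,z)\in\mathbb R^N$ and $\Omega=\{\zeta:r(\xi)\in(0,1)^K\}$. Write $\theta=(\theta_1,\dots,\theta_T)$.

**Lemma 1.** *One can generate from $\zeta\in\Omega$ a random variable $Y$ that contains $\theta$ and has the following property. There are a measure $\Gamma$, subspaces $L_Y\subset\mathbb R^N$ of codimension at most $2D$, and locally finite measures $\Lambda_Y$ invariant under translation by $L_Y$, such that*
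$$\mathbb E_{\zeta\sim p}[G(\zeta,Y)]=\iint G(\zeta,Y)\,p(\zeta)\,\Lambda_Y(d\zeta)\,\Gamma(dY)\tag{3}$$
*for every density $p$ vanishing outside $\Omega$ and every measurable $G\ge0$.*

*Proof.* The first-order conditions read $z_t=-\nabla U^t(\theta_t;r)/\eta_t$, where $U^t$ is determined by $\theta_1,\dots,\theta_{t-1}$. For fixed $\theta$, they express $z$ as an affine function $Z_\theta(\xi)$.

For fixed $\xi$ and fixed earlier rounds, strong concavity makes $\theta_t\mapsto z_t$ a $C^1$ diffeomorphism of $\mathbb R^{\ell_t}$. Changing variables one round at a time gives $dz=J(\theta,r)\,d\theta$, where
$$J(\theta,r)=\prod_{t=1}^T\det\Big(\sum_{a}\big[r_aH^t_{a,1}+(1-r_a)H^t_{a,0}\big]\Big),\qquad H^t_{a,y}=-\frac{\nabla^2u^t_{a,y}(\theta_t)}{K\eta_t}\succeq0 .$$
Write each $H^t_{a,y}$ as $\sum vv^\top$, summing over the columns $v$ of its square root. The Cauchy–Binet formula gives
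$$J(\theta,r)=\sum_m c_m(\theta)\,m(r),\qquad c_m(\theta)\ge0,$$
where $m$ ranges over products of $D$ factors from $\{r_a,1-r_a:a\in[K]\}$. Each $m$ depends on a set $S_m$ of at most $D$ coordinates.

Given $\zeta$, draw $m$ with probability $c_m(\theta)m(r)/J(\theta,r)$, and set $Y=(\theta,m)$. Let $\Gamma$ be $c_m(\theta)\,d\theta$ times the counting measure on $m$. Let $\Lambda_Y$ be the image of $|m(r(\xi))|\,d\xi$ under $\xi\mapsto(\xi,Z_\theta(\xi))$. The Jacobian cancels against the denominator of the sampling probability, which gives (3).

Let $L_Y$ consist of the vectors that are parallel to the graph of $Z_\theta$ and vanish on $S_m$. These are at most $2D$ linear conditions. Translation by such a vector preserves the graph, the measure $d\xi$ and the value of $m$, so it preserves $\Lambda_Y$. ∎

### A.3 Shifting One Coordinate

Let $\mu=f^{\otimes N}$. We write $\mathbb E_0$ for expectation under $\zeta\sim\mu$, and $\mathbb E_{b,\Delta}$ for expectation under $\zeta\sim\mu(\cdot-\Delta e_b)$. Let $P=P_Y$ be the orthogonal projector onto $L_Y^\perp$, so that $\operatorname{tr}P\le2D$. Define
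$$\psi_b=4\tan\zeta_b,\qquad \kappa_b=\frac1{\cos^{2}\zeta_b},\qquad Q=\mathbb E_0\sum_{b=1}^NP_{bb}\,\kappa_b .$$
Then $\psi=-\nabla\log\mu$ and $\partial_b\psi_b=4\kappa_b$. Both $\kappa_b$ and $\psi_b^2$ are integrable under $\mu$, so $Q<\infty$.

**Lemma 2.** *Let $I\subset[N]$, and suppose that $\mu(\cdot-\Delta e_b)$ vanishes outside $\Omega$ for all $b\in I$. For any measurable functions $\varphi_b(Y)\in[0,1]$,*
$$\sum_{b\in I}\mathbb E_{b,\Delta}\varphi_b\le2\sum_{b\in I}\mathbb E_0\varphi_b+13\Delta^2Q .$$

*Proof.* **Step 1: two identities.** The function $\mu$ is $C^2$ with compact support. For $w\in L_Y$, translation invariance therefore gives $\int\partial_w\mu\,d\Lambda_Y=\int\partial_w^2\mu\,d\Lambda_Y=0$. These derivatives vanish where $\mu=0$, and elsewhere
$$\partial_w\mu=-\langle w,\psi\rangle\mu,\qquad \partial_w^2\mu=\Big(\langle w,\psi\rangle^2-4\sum_bw_b^2\kappa_b\Big)\mu .$$
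Apply this to an orthonormal basis of $L_Y$ and use (3). We obtain
$$\mathbb E_0[\psi-P\psi]=0,\qquad \mathbb E_0\|\psi-P\psi\|^2=4\,\mathbb E_0\sum_b(1-P_{bb})\kappa_b .$$
Ordinary integration by parts gives $\mathbb E_0\psi=0$ and $\mathbb E_0\|\psi\|^2=4\,\mathbb E_0\sum_b\kappa_b$. Subtracting,
$$\mathbb E_0[P\psi]=0,\qquad \mathbb E_0\|P\psi\|^2=4Q.\tag{4}$$

**Step 2: a pointwise bound.** For $y\in\mathbb R^N$, put $A=\langle y,\psi\rangle$ and $B=\sum_jy_j^2\kappa_j$. We claim that, wherever $\mu(\zeta)>0$,
$$\frac{\mu(\zeta-y)}{\mu(\zeta)}\ge1+A-A^2-8B.\tag{5}$$
If $B>1/4$, the right side is negative, since $1+A-A^2\le5/4$.

If $B\le1/4$, then $|y_j|\le\frac12\cos\zeta_j$ for all $j$. Between $\zeta_j$ and $\zeta_j-y_j$, the cosine is thus at least $\frac12\cos\zeta_j$, and $(-\log f)''\le16\kappa_j$. By Taylor's theorem, the ratio is at least $e^{A-8B}\ge1+A-8B$.

**Step 3: cancelling the shift.** Translate the inner integral in (3) by $\Delta(e_b-Pe_b)\in L_Y$. This replaces $\mu(\zeta-\Delta e_b)$ by $\mu(\zeta-\Delta Pe_b)$. Discarding the region where $\mu=0$,
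$$1-\mathbb E_{b,\Delta}\varphi_b\ \ge\ \mathbb E_0\Big[(1-\varphi_b)\frac{\mu(\zeta-\Delta Pe_b)}{\mu(\zeta)}\Big].$$
Apply (5) with $A_b=\Delta(P\psi)_b$ and $B_b=\Delta^2\sum_jP_{jb}^2\kappa_j$. We have $\mathbb E_0A_b=0$ by (4), and $\varphi_bA_b\le\varphi_b+A_b^2/4$. Hence
$$\mathbb E_{b,\Delta}\varphi_b\le2\,\mathbb E_0\varphi_b+\tfrac54\,\mathbb E_0A_b^2+8\,\mathbb E_0B_b .$$
By (4), $\sum_{b\in I}\mathbb E_0A_b^2\le4\Delta^2Q$. Since $\sum_bP_{jb}^2=P_{jj}$, we also have $\sum_{b\in I}\mathbb E_0B_b\le\Delta^2Q$. Summing over $b\in I$ proves the lemma. ∎

### A.4 Bounding $Q$

**Lemma 3.** $Q\le135D$.

*Proof.* For $v\in[0,1]$ and $\delta>0$,
$$v=v^2+v(1-v)\le\Big(1+\frac1{4\delta}\Big)v^2+\delta(1-v)^2 .$$
Take $v=\cos^2x$ and $\delta=1/130$. For $|x|<\omega$, the sum $f(x-\omega)+f(x+\omega)$ equals $\sin^4x$ times the normalizing constant of $f$. Thus
$$\frac{f(x)}{\cos^2x}\le33.5\,f(x)+\frac{f(x-\omega)+f(x+\omega)}{130}.$$
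Shifting any coordinate by $\pm\omega$ keeps $\zeta$ in $\Omega$, because $4\omega\sigma<1$. Apply the last inequality to coordinate $b$, and then Lemma 2 with $I=[N]$ and $\varphi_b=P_{bb}$:
$$Q\le67D+\frac1{130}\sum_b\big(\mathbb E_{b,\omega}P_{bb}+\mathbb E_{b,-\omega}P_{bb}\big)\le67D+\frac{8D+26\omega^2Q}{130}.$$
Since $26\omega^2<65$ and $Q<\infty$, rearranging gives the claim. ∎

We can now bound the value of a regular scheme. Apply Lemma 2 with $I=[K]$, $\Delta=\Delta_*\le1/\sigma$ and $\varphi_a=\pi(a\mid\theta)$, for which $\sum_a\varphi_a\le1$. Every action other than the favorite earns at most $3\omega\sigma$. Therefore
$$V\le3\omega\sigma+\frac1K\sum_a\mathbb E_{a,\Delta_*}\varphi_a\le3\omega\sigma+\frac2K+\frac{1755D}{K\sigma^2}\le42.5\varepsilon+2\varepsilon^3+21.7\varepsilon\le65\varepsilon.\tag{6}$$

### A.5 Removing Regularity

Fix the seed of an arbitrary scheme. It suffices to construct regular schemes of the same budget whose outputs converge in probability to its output on our instance. Rewards are bounded, so (6) then passes to the limit. We use two facts.

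**(a)** Let $h_j\to h$ in probability in a Euclidean space. Let $F$ be a measurable map into a separable metric space with dense subset $M_0$. Then there are finitely-valued measurable maps $F_j$ into $M_0$ such that $F_j(h_j)\to F(h)$ in probability.

To see this, fix $\delta>0$. By inner regularity, there are finitely many disjoint compact sets that together contain $h$ with probability at least $1-\delta$, and on each of which $F$ is within $\delta$ of one point of $M_0$. Let $F'$ take these values on disjoint neighborhoods of the compact sets, and a fixed value elsewhere. Then $\limsup_j\mathbb P(\operatorname{dist}(F'(h_j),F(h))>\delta)\le\delta$. Now let $\delta$ tend to zero slowly with $j$.

**(b)** Equip the families of concave functions with locally uniform convergence. This space is separable and metrizable, and smooth families are dense by mollification. For $\lambda>0$, the maximizer of
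$$U(\theta;r)-\lambda\|\theta\|^2+\langle v,\theta\rangle$$
is continuous in $(u,r,v)$. Indeed, when concave functions converge locally uniformly to one with a unique maximizer, their maximizers converge. For $v=0$ and $\lambda\to0$, this maximizer tends to the minimal-norm maximizer of $U$.

We now argue by induction on the rounds. Suppose regular schemes produce histories $h_j$ converging in probability to $h=(\theta_1,\dots,\theta_{t-1})$. Apply (a) to $h\mapsto u^t$, with $M_0$ the smooth families. Subtract $\lambda\|\theta\|^2$ from each resulting function and set $\eta_t=1/j$. By (b), the new maximizers converge in probability to $\theta_t$ if $\lambda=\lambda_j$ tends to zero slowly enough. After round $T$, apply (a) to the output map. This proves Theorem 1. ∎

## B Proofs of Theorems 2 and 3

### B.1 Preliminaries

Let $g_1,\dots,g_K$ be independent and uniform on $\{\pm\ell^{-1/2}\}^\ell$. For any $v\in\mathbb R^K$, Hoeffding's inequality and a union bound give, with probability at least $1/2$,
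$$\max_b\Big|\Big\langle g_b,\sum_av_ag_a\Big\rangle-v_b\Big|\le\|v\|_2\sqrt{\frac{2\log(4K)}{\ell}}.\tag{7}$$
We call $\sum_{b\in W}r_b^2$ the *energy* of a set $W$ of actions.

**Lemma 4 (Elimination).** *Let $W$ have energy at most $G$ and rewards at most $1$, and let $\delta\in(0,1)$ satisfy $\delta G\ge64$. Assign the actions of $W$ independently and uniformly to $B=\lceil192G/\delta^6\rceil$ buckets, with independent random signs. Measure the signed reward sum $y_j$ of each bucket, and keep the $n_0=\lfloor\delta G/32\rfloor$ buckets with the largest $|y_j|$. With probability at least $1-3\delta$, the kept actions have energy at most $G/4$ and include one with reward at least $\max_Wr-2\delta$.*

*Proof.* Let $E_j$ be the energy of bucket $j$ and $M_j$ its largest reward. Let $d_j$ be $y_j$ minus the signed term of that reward, so that $\big||y_j|-M_j\big|\le|d_j|$. We have
$$(E_j-M_j^2)^2\le E_j^2-\sum_{b\text{ in bucket }j}r_b^4,$$
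and the right side, summed over $j$, has expectation at most $G^2/B$. Hence
$$\mathbb E\sum_jd_j^4\le\frac{3G^2}{B},\qquad \mathbb E\sum_jE_j^2\le2G.$$
The bucket of the best action satisfies $\mathbb E d_j^2\le G/B$. By Markov's inequality and $n_0\ge\delta G/64$, each of the following fails with probability at most $\delta$:

1. The bucket of the best action has $|d_j|\le\delta$.
2. Fewer than $n_0$ buckets have $|d_j|>\delta$.
3. $\sum_jE_j^2\le2G/\delta$.

Assume all three hold. By Cauchy–Schwarz, the kept energy is at most $\sqrt{2n_0G/\delta}\le G/4$. If the best action is discarded, every kept bucket has $|y_j|\ge\max_Wr-\delta$. One of them has $|d_j|\le\delta$, and hence $M_j\ge\max_Wr-2\delta$. ∎

### B.2 Proof of Theorem 2

**Impossibility.** Let $\varepsilon=\max\{(D/K)^{1/3},(86D/s)^{1/2}\}$. If $\varepsilon\le1/65$, Theorem 1 gives $\rho\le65\varepsilon/(1-15\varepsilon)\le85\varepsilon$. Otherwise, $\rho\le1\le65\varepsilon$.

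**Construction.** Now let $\varepsilon$ be the rate stated in Theorem 2. We toss a fair coin between two schemes. Both are invariant under scaling of $r$, so we normalize $\|r\|_\infty=1$.

*The first scheme handles $\|r\|_2^2\ge D/\varepsilon$.* Draw $\tau$ uniformly from $(0,1)$ and use the one-dimensional objective
$$u_{a,0}=0,\qquad u_{a,1}(\theta)=-\max\{\tau(a-\theta),\,(\tau-1)(a-\theta)\}.$$
Almost surely, the maximizer is the unique $\tau$-quantile of the distribution $r/\|r\|_1$. It is therefore an action drawn from that distribution, and playing it earns
$$\frac{\|r\|_2^2}{\|r\|_1}\ge\max\Big\{\frac{\|r\|_2^2}s,\frac{\|r\|_2}{\sqrt K}\Big\}\ge\max\Big\{\frac D{\varepsilon s},\sqrt{\frac D{\varepsilon K}}\Big\}\ge\varepsilon .$$

*The second scheme handles $\|r\|_2^2\le D/\varepsilon$.* It uses only linear measurements, which are available by (2). For an integer $I\geq0$, set $G_i=640\cdot4^{I-i}$ for $0\le i\le I$, and
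$$\delta_i=\frac1{40\min(i+1,\,I-i)^2}\qquad(0\le i<I).$$
Then $\delta_iG_i\ge64$ and $\sum_i\delta_i\le1/12$. Applying Lemma 4 successively with parameters $(G_i,\delta_i)$ costs at most
$$CG_0\sum_{i\ge0}(i+1)^{12}4^{-i}\le C_1G_0$$
measurements, for a universal $C_1\ge1$. Choose the largest $I$ with $C_1G_0\le D/2$. It exists because $D\ge C\log K$, and it satisfies $G_0\ge D/(8C_1)$.

Form the initial set by keeping each action independently with probability $q=\varepsilon G_0/(4D)\ge c\varepsilon$. The actions other than the best contribute expected energy at most $G_0/4$. So with probability at least $q/2$, the initial set contains the best action and has energy at most $1+G_0/2\le G_0$.

Given this event, with probability at least $3/4$ the $I$ elimination steps leave a set of energy at most $640$ that contains a reward of at least $5/6$. Spend the remaining $\lfloor D/2\rfloor$ measurements on (7), applied to the rewards of this set. With probability at least $1/2$, all of them are estimated within $1/6$. The action with the largest estimate then has reward at least $1/2$. The expected reward is thus at least $c\varepsilon$. ∎

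### B.3 Proof of Theorem 3

Let $k=\ell/(2\log(4K))\ge64$, $\tau_0=(k/K)^{1/3}\le1$ and $\lambda=128K^2$. Draw $q$ uniformly from
$$\{0\}\cup\{2^{-j}:0\le j\le\lceil\log_2(16K^2)\rceil\}.$$
Put each action in a set $W$ independently with probability $q$. Set $\beta_a=g_a$ for $a\in W$, and $\beta_a=0$ otherwise.

Fix a context, with largest reward $r_*$ and average reward $\bar r$. We show that some value of $q$ gives expected reward at least $c\tau_0r_*$. Each value of $q$ has probability at least $c/\log K$, so averaging over contexts then proves the theorem.

If $\bar r\ge\tau_0r_*/2$, then $q=0$ gives the uniform policy, which suffices. Assume otherwise, and put $v_a=(r_a-\bar r)/r_*$. Then $\max_av_a\ge1/2$ and $\min_av_a>-\tau_0$.

**The scores.** The LPI maximizer satisfies
$$K\lambda\theta=\sum_a(r_a-\bar r)\beta_a-\|r\|_1\sum_a\Big(\pi_\theta(a)-\frac1K\Big)\beta_a .$$
The right side equals $\sum_ar_a\beta_a-\|r\|_1\sum_a\pi_\theta(a)\beta_a$, so $\|\theta\|\le2/\lambda$. It follows that $\sum_a|\pi_\theta(a)-1/K|\le e^{4/\lambda}-1\le8/\lambda$.

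Rescale the scores by $K\lambda/r_*$. Actions outside $W$ have score $0$. An action $b\in W$ has score $\langle g_b,\sum_{a\in W}v_ag_a\rangle$, up to an error of at most $8K/\lambda\le\tau_0/16$.

**A fixed threshold.** Take $\tau\in[\tau_0/2,1]$ and call an action $a$ *good* if $v_a\ge\tau$. Suppose there are $n(\tau)\ge1$ good actions. Choose $q$ within a factor of two below
$$\min\Big\{\frac1{4n(\tau)},\ \frac{k\tau^2}{256\|v\|_2^2}\Big\}.$$
This number is at least $1/(16K^2)$, so such a $q$ is available.

For each good $b$, consider the event that $b$ is the only good action in $W$ and $\sum_{a\in W\setminus\{b\}}v_a^2\le k\tau^2/64$. These events are disjoint, and each has probability at least $q/2$ by Markov's inequality.

On such an event, (7) shows that with probability at least $1/2$, every $a\in W$ has score within
$$\frac{v_b}{\sqrt k}+\frac\tau8+\frac{\tau_0}{16}\le\frac{3v_b}8$$
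of $v_a$. The greedy action then has score at least $5v_b/8>0$. It therefore lies in $W$ and has $v_a\ge v_b/4\ge\tau/4$. The expected reward is at least
$$\frac{q\,n(\tau)\,\tau}{16}\,r_*\ \ge\ c\min\Big\{\tau,\ \frac{k\tau^3n(\tau)}{\|v\|_2^2}\Big\}\,r_* .\tag{8}$$

**Choosing the threshold.** If $\|v\|_2^2\le2K\tau_0^2$, take $\tau=1/2$. The minimum in (8) is then at least $\tau_0/16$.

Otherwise, the entries $v_a\ge\tau_0$ carry at least half of $\|v\|_2^2$. With $\tau_j=2^j\tau_0$, this gives $\sum_{j\ge0}4\tau_j^2n(\tau_j)\ge\|v\|_2^2/2$. Hence some $j$ satisfies $\tau_j^3n(\tau_j)\ge\tau_0\|v\|_2^2/16$. For $\tau=\tau_j$, the minimum in (8) is at least $\tau_0$. ∎
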